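\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\kl}[2]{\Delta_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qh}{\hat{\mathcal{Q}}^n_{\mathrm{IS}}}
\newcommand{\Nor}{\mathrm{Normal}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sharp Sample Sizes for Decision-Making\\ with Variational Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decisions based on a variational autoencoder rest on posterior expectations, which are often estimated by self-normalized importance sampling from the encoder. Lopez et al.\ (2020) gave a sufficient sample size for this estimator when the posterior and the proposal are both Gaussian. We give an explicit sample size, with optimal coefficients in the exponent, that requires neither distribution to be Gaussian or log-concave. Let $L$ be the forward KL divergence. Suppose that the posterior is at most $e^\omega$ times a strongly log-concave density, and that the curvature of the proposal exceeds the curvature bound of that density by a factor of at most $\rho\ge1$. For accuracy $\eps$ and failure probability $\delta$, it then suffices, in any dimension, that
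\[
\sqrt{\log(2n/\delta)}\ \ge\ \sqrt L+\sqrt{\rho\omega}+\sqrt{\rho(t+\omega)},\qquad t=2\log\frac{6}{\eps\delta}.
\]
A lower bound matches the three terms simultaneously. For probabilistic PCA, the resulting convergence exponent is at least twice the earlier one and is exact for every Gaussian proposal. We also extend the guarantee to multimodal posteriors that satisfy a transport inequality and a one-sided curvature bound. As an application, we show that the ranking of forward-KL and $\chi^2$ proposals reverses between the regimes of high dimension and high accuracy.
\end{abstract}

\section{Introduction}

Auto-encoding variational Bayes (AEVB) fits a generative model together with an approximation $q$ to its posterior $p$~\cite{kingma}. To act on the fitted model, one needs expectations under $p$. A standard way to obtain them is to draw $n$ particles from $q$ and reweight them by $w=p/q$. How large must $n$ be?

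Lopez, Boyeau, Yosef, Jordan and Regier~\cite{lopez} studied this question for probabilistic principal component analysis (pPCA) with a Gaussian proposal. Their main theorem takes $n=\beta e^{L}$ particles, where $L$ is the forward Kullback--Leibler (KL) divergence, and bounds the error and the failure probability by a small negative power of $\beta$. It leaves two issues open. First, there is no matching lower bound, so the theorem cannot show that one proposal is better than another. Second, the proof uses that $\log w$ is a quadratic function of a Gaussian vector. This fails for nonlinear decoders, and also for the mixture and Student's t proposals that the same paper recommends.

General results on importance sampling do not remove the second difficulty. Chatterjee and Diaconis~\cite{cd} showed that about $e^L$ particles are necessary and sufficient \emph{provided} that $\log w$ concentrates under $p$. Conditions on the fluctuations of $\log w$ likewise underlie recent cutoff results for independence samplers~\cite{brown}. Block and Shetty~\cite{block} obtained refined bounds, including for the self-normalized estimator, in terms of an integrated tail of $w$. When only $L$ is known, their sample size for the normalizing constant is exponential in $L/\eps$, and they prove that this is unavoidable for arbitrary pairs. Bounds based on the $\chi^2$ divergence~\cite{agapiou,sanz} are vacuous for two Gaussians once the proposal has half the posterior variance in some direction.

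What is needed, therefore, is control of the tails of $\log w$. For two Gaussians, this comes from classical bounds on quadratic forms~\cite{laurent}. For a log-concave $p$, the variance of $\log p$ is at most the dimension~\cite{fmw}, but this bound does not improve when $q$ fits $p$ well. The dimension-free results closest to ours are those of Paouris and Valettas~\cite{pv} and Chen~\cite{chen} on convex functions of Gaussian vectors, and the R\'enyi divergence comparisons of Fern\'andez-Unzueta, Melbourne and Palafox-Castillo~\cite{fmp}. They apply when one of $p,q$ is Gaussian and $\log w$ is concave. Concavity means that the proposal is at least as wide as the posterior in every direction. This excludes the mean-field fit of a correlated Gaussian under either KL divergence.

We address both issues through a triangle inequality for the square root of the KL divergence. A relaxed triangle inequality is known for three Gaussians~\cite{xiao}. Ours allows one distribution to be arbitrary and places only one-sided conditions on the other two. Its proof uses F\"ollmer's representation of entropy by a Brownian drift~\cite{follmer,lehec}. The idea of exploiting convexity in the drift is taken from~\cite{chen}.

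We first fix notation and recall the earlier theorem (Section~\ref{sec:background}). We then state the new sample size, show that it is optimal, and extend it to posteriors satisfying a transport inequality (Section~\ref{sec:theory}). Finally, we use the upper and lower bounds together to compare objective functions for fitting the proposal (Section~\ref{sec:compare}).

\section{Background}
\label{sec:background}

\subsection{Auto-encoding variational Bayes}

We fix an observation $x$ and a fitted model, and write $p(z)=p_\theta(z\mid x)$ and $q(z)=q_\phi(z\mid x)$. Both are densities on $\RR^d$, and we use the same letter for a density and its measure. Throughout,
\[
w=p/q,\qquad L=\kl{p}{q}=\E_p\log w .
\]
For a fixed model, the variational autoencoder (VAE) chooses $q$ to minimize the variational gap $\kl qp$. The wake-wake algorithm (WW) minimizes $L$, and the $\chi$-VAE minimizes $\E_p w$; see~\cite{lopez}. In pPCA, the posterior is Gaussian with some covariance $\Sigma$. For a Gaussian proposal with covariance $D$, we put $A=\Sigma^{1/2}D^{-1}\Sigma^{1/2}-I$.

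\subsection{Approximation of posterior expectations}

Given independent draws $z_1,\dots,z_n$ from $q$, the self-normalized estimator of $\Q(f)=\E_pf$ is
\[
\Qh(f)=\frac{\sum_{i=1}^n w(z_i)f(z_i)}{\sum_{i=1}^n w(z_i)} .
\]
It requires $w$ only up to a constant factor. If all the weights vanish, we count its error as infinite. For $\eps\in(0,1]$ and $\delta\in(0,1)$, we seek the guarantee
\begin{equation}\label{eq:goal}
\PP\Big(\big|\Qh(f)-\Q(f)\big|\ge\eps\sqrt\kappa\Big)\le\delta
\quad\text{for all $\kappa>0$ and all $f$ with $\Var_p f\le\kappa$.}
\end{equation}
Let $N=N(\eps,\delta)$ be the least positive integer such that \eqref{eq:goal} holds for every $n\ge N$.

Theorem~1 of~\cite{lopez} concerns pPCA with a Gaussian proposal and $\E_pf^2\le\kappa$. For $n=\beta e^L$ with $\beta$ beyond a threshold, it asserts the inequality in \eqref{eq:goal} with
\begin{equation}\label{eq:old}
\delta=\sqrt3\,\beta^{-1/(8\gamma)},\qquad \eps=\frac{2\delta}{1-\delta},\qquad \gamma=\max(1,4\norm A_2).
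\end{equation}

\section{Theoretical analysis}
\label{sec:theory}

Let $\Sigma$ be a positive definite matrix, and write $|z|_\Sigma^2=z^\top\Sigma^{-1}z$. We make one assumption on the posterior and one on the proposal, with parameters $\omega\ge0$ and $\rho\ge1$.
\begin{itemize}
\item[(P)] $p\le e^\omega p_0$ for a probability density $p_0$ such that $-\log p_0-\frac12|z|^2_\Sigma$ is convex (the value $+\infty$ is allowed).
\item[(Q)] $q$ is positive and $\log q+\frac\rho2|z|_\Sigma^2$ is convex.
\end{itemize}

Assumption (P) holds with $\omega=0$ for pPCA, and for any Gaussian prior combined with a log-concave likelihood. For an arbitrary decoder with bounded likelihood, it holds with $p_0$ equal to the Gaussian prior and $e^\omega=\sup_zp_\theta(x\mid z)/p_\theta(x)$. An envelope fitted to the posterior can give much smaller parameters than the prior does.

Assumption (Q) holds for a Gaussian proposal with
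\begin{equation}\label{eq:rho}
\rho=1+\max\{0,\lambda_{\max}(A)\}.
\end{equation}
For independent Student's t coordinates with $k$ degrees of freedom and diagonal scale matrix $D$, it holds with $1+1/k$ times this value. Sums of log-convex functions are log-convex, so a mixture satisfies (Q) with the largest $\rho$ of its components.

\subsection{Approximate posterior curvature}

Define
\[
r(s)=\sqrt{\rho\omega}+\sqrt{\rho(s+\omega)},\qquad s\ge0 .
\]
Our first result shows that, under (P) and (Q), the mean of $\log w$ controls both of its tails.

\begin{lemma}[Concentration of the log-likelihood ratio]\label{lem:conc}
Assume \textup{(P)} and \textup{(Q)}. Then $L<\infty$, and the following statements hold.
\begin{enumerate}
\item[(a)] For every probability measure $\nu$ with $K=\kl\nu p<\infty$,
\[
\Big|\sqrt{\kl\nu q}-\sqrt L\Big|\le r(K).
\]
\item[(b)] For $s>0$, each of the events
\[
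\log w>\big(\sqrt L+r(s)\big)^2-s,\qquad \log w<\big(\sqrt L-r(s)\big)_+^2-s
\]
has posterior probability at most $e^{-s}$.
\item[(c)] If $p$ is Gaussian with covariance $\Sigma$, then $v:=\Var_p(\log w)\le2\rho L$, and in \textup{(a)} we also have $\kl\nu q\le L+\sqrt{2vK}+\rho K$.
\end{enumerate}
\end{lemma}

Some special cases are known. When $\rho=1$, $\omega=0$ and $q$ is Gaussian, the upper tail in (b) follows from~\cite{chen,fmp} by a Chernoff bound. The second inequality in (c) is the entropy form of an inequality of~\cite{chen} when $\rho=1$, and of a bound of the type in~\cite{laurent} when $q$ is Gaussian.

\begin{thm}[Sufficient and necessary sample size]\label{thm:main}
Assume \textup{(P)} and \textup{(Q)}, and put
\begin{equation}\label{eq:R}
t=2\log\frac6{\eps\delta},\qquad R=\sqrt L+\sqrt{\rho\omega}+\sqrt{\rho(t+\omega)} .
\end{equation}
\begin{enumerate}
\item[(a)] The guarantee \eqref{eq:goal} holds whenever $n\ge\frac\delta2e^{R^2}$.
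\item[(b)] If $p$ is Gaussian with covariance $\Sigma$, then $R^2$ may be replaced in \textup{(a)} by $L+\sqrt{2vt}+\rho t$, which is no larger.
\item[(c)] For every $s>0$ there is a set $S$ with $p(S)\le e^{-s}$ and the following property. If $n\le\delta\exp\{(\sqrt L-r(s))_+^2-s\}$, then all $n$ particles fall in $S$ with probability at least $1-\delta$.
\end{enumerate}
\end{thm}

In (c), the estimator gives probability one to an event of posterior probability at most $e^{-s}$, or is undefined. Applying (c) with $s=\log2$ and with $1/2$ in place of $\delta$, and taking $f=\mathbf 1_S$ and $\kappa=1/4$, we obtain for all $\delta<1/2$
\begin{equation}\label{eq:cutoff}
\tfrac14\exp\Big\{\big(\sqrt L-r(\log 2)\big)_+^2\Big\}\ \le\ N(\eps,\delta)\ \le\ \delta\exp\Big\{\big(\sqrt L+r(t)\big)^2\Big\}.
\end{equation}
Thus $\log N=L+O(\sqrt L+1)$, with a constant that depends only on $\rho,\omega,\eps,\delta$. The concentration hypothesis of~\cite{cd} is automatic in this class, and the dimension plays no role.

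To compare with \eqref{eq:old}, consider pPCA with a Gaussian proposal, $n=\beta e^L$ and $\eps=2\delta\le 1$. By part (b), it suffices that
\[
\log\beta\ \ge\ (4\rho-1)\log\frac{\sqrt3}\delta+\sqrt{8v\log\frac{\sqrt3}\delta}.
\]
The error and the failure probability therefore decay as $\beta^{-1/(4\rho-1)+o(1)}$. Since $4\rho-1\le3+4\norm A_2\le4\gamma$, this exponent is always at least twice the exponent $1/(8\gamma)$ in \eqref{eq:old}. The ratio tends to eight as $\norm A_2\to\infty$. By \eqref{eq:rho}, directions in which the proposal is too wide do not affect the new exponent.

\subsection{Optimality}

Theorem~\ref{thm:main} gives $\sqrt{\log(N/\delta)}\le R$. The next result shows that this bound is attained up to a lower-order term.

\begin{thm}[Matching lower bounds]\label{thm:lower}
Let $\delta\le2^{-8}$.
\begin{enumerate}
\item[(a)] There is a universal constant $C$ with the following property. Given numbers $L,\omega\ge0$ and $\rho\ge1$, define $t$ and $R$ by \eqref{eq:R}, and suppose that $L\ge C(\rho+\log R)$ and $t\ge C\log R$. Then some pair on $\RR$ satisfies \textup{(P)}, \textup{(Q)}, $\kl pq\le L$ and
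\[
\sqrt{\log(N/\delta)}\ \ge\ R-C\sqrt{\rho\log R}.
\]
The proposal is Gaussian, and so is the posterior if $\omega=0$.
\item[(b)] For every Gaussian posterior and Gaussian proposal, with $\rho$ as in \eqref{eq:rho},
\[
N(\eps,\delta)=\delta\,(\eps\delta)^{-2\rho+o(1)}\qquad\text{as }\eps\delta\to0 .
\]
\end{enumerate}
\end{thm}

If $\rho$ is fixed and $L,\omega,t$ grow in any fixed positive proportions, part (a) shows that the worst-case value of $\log(N/\delta)$ is $(1+o(1))R^2$. Hence none of the three terms of $R$ can be multiplied by a constant smaller than one. Part (b) shows that the exponent $1/(4\rho-1)$ found above is exact for each pPCA instance.

\subsection{Posteriors without a tight envelope}

For a product of $d$ bimodal factors, multiplying the envelopes of the factors gives an $\omega$ proportional to $d$. To avoid this loss, we allow $p_0$ itself to be multimodal. Let $W_2$ be the quadratic Wasserstein distance for the norm $|\cdot|_\Sigma$, and let $\mu\ge0$.
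\begin{itemize}
\item[(P$'$)] $p\le e^\omega p_0$ for a probability density $p_0$ such that $-\log p_0+\frac\mu2|z|_\Sigma^2$ is convex and $W_2^2(\nu,p_0)\le2\kl\nu{p_0}$ for all $\nu$.
\end{itemize}
The last condition is Talagrand's transport inequality~\cite{talagrand}, which follows from a logarithmic Sobolev inequality~\cite{ov}. Both conditions on $p_0$ pass to products without any change in the constants.

\begin{thm}[Sample size under a transport inequality]\label{thm:t2}
Assume \textup{(P$'$)} and \textup{(Q)}. Then $L<\infty$, and Lemma~\ref{lem:conc}(a,b) and Theorem~\ref{thm:main}(a,c) hold with $\rho$ replaced by $53(\rho+\mu)$ in the definitions of $r$ and $R$.
\end{thm}

\section{Comparison of inference procedures}
\label{sec:compare}

Lopez et al.\ note that the available upper bounds do not decide between WW and the $\chi$-VAE in the worst case over a class of test functions. Our results decide the matter in their bivariate example. Let the posterior be Gaussian with correlation $c\in(0,1)$, and let each method choose its optimal mean-field Gaussian proposal. Then (Appendix~\ref{app:biv})
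\begin{equation}\label{eq:biv}
\rho_{\chi}=\frac{4(1+c)}{3+\sqrt{1+8c^2}}\ <\ \rho_{\mathrm{WW}}=1+c\ <\ \rho_{\mathrm{VAE}}=\frac1{1-c}.
\end{equation}
By Theorem~\ref{thm:lower}(b), as $\eps\to0$ the $\chi$-VAE needs fewer particles than WW by a power of $1/\eps$, and WW has the same kind of advantage over the VAE.

Now fix $\eps$ and $\delta<1/2$, and let the posterior consist of $k$ independent copies of this block. The values in \eqref{eq:biv} do not change, while $L$ is multiplied by $k$. WW has the strictly smallest $L$. By \eqref{eq:cutoff}, it needs fewer particles than either competitor, by a factor exponential in $k$.

Neither objective is uniformly better, which supports the use of mixtures in~\cite{lopez}. If $q=\sum_j\pi_jq_j$, then $\kl\nu q\le\kl\nu{q_j}+\log(1/\pi_j)$ for all $\nu$. The proof of Theorem~\ref{thm:main}(a,b) uses only an upper bound on $\kl\nu q$. Independent draws from the mixture therefore inherit the sample size that the theorem gives for any component $q_j$, multiplied by $1/\pi_j$. This is the usual mechanism of defensive mixtures~\cite{hesterberg}.

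Finally, the variational gap $G=\kl qp$ also yields a guarantee. Taking $\nu=q$ in Lemma~\ref{lem:conc}(a) gives $\sqrt L\le r(G)$, so $n\ge\frac\delta2\exp\{(r(G)+r(t))^2\}$ particles suffice.

\section{Discussion}

We have determined the worst-case sample size of self-normalized importance sampling, to leading order on the logarithmic scale, in terms of the forward KL divergence, a curvature ratio and an envelope constant. The divergence sets the point at which the estimator starts to work. The curvature ratio sets the rate of convergence after that point.

The analysis has limits. The upper and lower bounds do not determine $N$ up to a constant factor, and the constant in Theorem~\ref{thm:t2} is not optimized. The lower bounds concern the worst test function, so a particular decision problem may be easier. All the results refer to the posterior of the fitted model and do not address misspecification. Estimating $\omega$ or $\mu$ for a trained decoder is a separate problem.

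\section*{Broader impact}

This work is theoretical. Its lower bounds show that importance sampling with too few particles can report near certainty for an improbable event, which matters when the estimate informs a consequential decision. Its upper bounds should be used as certificates only when their assumptions have been verified.

\newpage
\appendix
\part*{Appendices}

Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:theory}. Appendix~\ref{app:biv} derives Eq.~\eqref{eq:biv}.

\section{Proofs}
\label{app:proofs}

Divergences and weights are invariant under invertible affine maps, so we take $\Sigma=I$ unless stated otherwise. We write $\varphi$ for the standard Gaussian density. Since $p$ and $q$ have no atoms, any set contains subsets of every smaller measure.

\subsection{Proof of Lemma~\ref{lem:conc}}

The proof rests on the case $\omega=0$, which we state here and prove in Appendix~\ref{app:tri}.

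\begin{lemma}[Triangle inequality]\label{lem:tri}
Suppose that $-\log p-\frac12|z|^2$ is convex and that \textup{(Q)} holds. Then $L<\infty$, and every $\nu$ with $K=\kl\nu p<\infty$ satisfies
\[
\Big|\sqrt{\kl\nu q}-\sqrt L\Big|\le\sqrt{\rho K}.
\]
If $p=\varphi$, then also $v\le2\rho L$ and $\kl\nu q\le L+\sqrt{2vK}+\rho K$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
\textit{Step 1: Passing to the envelope.} Since $p\le e^\omega p_0$, we have $\kl p{p_0}\le\omega$ and $\kl\nu{p_0}\le K+\omega$. Let $L_0=\kl{p_0}q$. Lemma~\ref{lem:tri} for the pair $(p_0,q)$ gives $L_0<\infty$ and
\[
\big|\sqrt L-\sqrt{L_0}\big|\le\sqrt{\rho\omega},\qquad
\Big|\sqrt{\kl\nu q}-\sqrt{L_0}\Big|\le\sqrt{\rho(K+\omega)} .
\]
This proves that $L<\infty$ and gives (a). After a translation, (c) is the last assertion of Lemma~\ref{lem:tri}.

\textit{Step 2: Tail bounds.} If $p(S)=e^{-s}$ and $\nu=p(\cdot\mid S)$, then $\kl\nu p=s$ and $\kl\nu q=s+\E_\nu\log w$. By (a),
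\[
\big(\sqrt L-r(s)\big)_+^2-s\ \le\ \E_\nu\log w\ \le\ \big(\sqrt L+r(s)\big)^2-s .
\]
Hence neither event in (b) can contain a set $S$ of posterior probability $e^{-s}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tri}}
\label{app:tri}

\begin{proof}
Write $p=e^{-V}\varphi$ and $q=e^{-U}\varphi$. Then $V$ is convex and $U-\frac{\rho-1}2|z|^2$ is concave. Changing $p$ on a null set, we may take $V$ lower semicontinuous.

\textit{Step 1: Integrability.} The function $V$ is bounded below by an affine function. Thus $p$ has exponential moments of all orders and $\kl p\varphi<\infty$. By (Q), for each $z$ there is a vector $g$, equal to $\nabla\log q(z)$ when this exists, such that
\[
\log q(y)\ge\log q(z)+g^\top(y-z)-\tfrac\rho2|y-z|^2\qquad\text{for all }y .
\]
Taking $z=0$ bounds $\log q$ below by a quadratic function. Exponentiating and integrating over $y$ gives
\[
\frac{|g|^2}{2\rho}+\log q(z)\le\frac d2\log\frac\rho{2\pi}.
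\]
So $|U|$ grows at most quadratically and $|\nabla U|$ at most linearly. In particular, $L<\infty$.

It is enough to treat compactly supported $\nu$. Indeed, let $\nu_j$ be $\nu$ conditioned on the ball $S_j$ of radius $j$. For $\pi\in\{p,q\}$,
\[
\kl{\nu_j}\pi=\frac1{\nu(S_j)}\int_{S_j}\log\frac{d\nu}{d\pi}\,d\nu-\log\nu(S_j)\ \longrightarrow\ \kl\nu\pi ,
\]
because the negative part of the integrand is $\nu$-integrable.

\textit{Step 2: Representation by drifts.} Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\RR^d$. Let $H$ be the Hilbert space of progressively measurable processes $u$ with $\norm u^2=\E\int_0^1|u_s|^2ds<\infty$, and put $X^u=B_1+\int_0^1u_s\,ds$. We use two results from~\cite[Proposition~1 and Theorem~4]{lehec}.
\begin{itemize}
\item[(i)] For every $u\in H$, $\kl{\mathrm{law}(X^u)}\varphi\le\frac12\norm u^2$.
\item[(ii)] Let $\kl\nu\varphi<\infty$ and $b(s,y)=\nabla_y\log\E\frac{d\nu}{d\varphi}(y+B_{1-s})$. If the equation $dY_s=b(s,Y_s)ds+dB_s$, $Y_0=0$, has pathwise uniqueness, then it has a strong solution. The drift $u^\nu_s=b(s,Y_s)$ then satisfies $X^{u^\nu}\sim\nu$ and gives equality in (i).
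\end{itemize}
The uniqueness condition holds when $\nu$ has exponential moments of all orders. In that case $b(s,y)=(m_s(y)-y)/(1-s)$, where $m_s(y)$ is the mean of the probability measure proportional to
\[
\exp\Big\{\frac{y^\top z-s|z|^2/2}{1-s}\Big\}\,\nu(dz).
\]
Hence $b$ and $\nabla_yb$ are continuous on $[0,1)\times\RR^d$. This gives pathwise uniqueness on $[0,1)$, and on $[0,1]$ by continuity of paths. So the drifts $u^p$ and $u^\nu$ both exist in $H$, for the same Brownian motion.

For $u\in H$, define
\[
F_p(u)=\E V(X^u)+\tfrac12\norm u^2,\qquad F_q(u)=\E U(X^u)+\tfrac12\norm u^2 .
\]
By Step~1, $F_p$ takes values in $(-\infty,\infty]$ and $F_q$ is finite. By (i), $F_\pi(u)\ge\kl{\mathrm{law}(X^u)}\pi\ge0$ for $\pi\in\{p,q\}$. By (ii),
\[
F_p(u^p)=0,\qquad F_p(u^\nu)=K,\qquad F_q(u^p)=L,\qquad F_q(u^\nu)=\kl\nu q .
\]

\textit{Step 3: The two drifts are close.} Put $h=u^\nu-u^p$. The map $u\mapsto X^u$ is affine, so $F_p-\frac12\norm\cdot^2$ is convex. For $0<\alpha<1$,
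\[
0\le F_p(u^p+\alpha h)\le\alpha K-\tfrac12\alpha(1-\alpha)\norm h^2 .
\]
Dividing by $\alpha$ and letting $\alpha\to0$ gives $\norm h^2\le2K$.

\textit{Step 4: The square root of $F_q$ is Lipschitz.} We have
\[
F_q(u)-\tfrac\rho2\norm u^2=\E\Big[U(X^u)-\tfrac{\rho-1}2|X^u|^2\Big]+\tfrac{\rho-1}2\Big(\E|X^u|^2-\norm u^2\Big).
\]
The first term is concave in $u$. So is the second, because $\rho\ge1$ and the quadratic form $\E|\int_0^1u_s\,ds|^2-\norm u^2$ is nonpositive.

Let $\psi(\alpha)=F_q(u^p+\alpha h)$ for $\alpha\in\RR$, and let $a=\frac\rho2\norm h^2\le\rho K$. The function $\psi(\alpha)-a\alpha^2$ is finite and concave, so there is a number $\theta$ with
\[
0\le\psi(\alpha)\le\psi(0)+\theta\alpha+a\alpha^2\qquad\text{for all }\alpha\in\RR .
\]
It follows that $\theta^2\le4a\psi(0)$, and hence $\sqrt{\psi(1)}\le\sqrt{\psi(0)}+\sqrt a$. The same argument applies with $u^p$ and $u^\nu$ exchanged. This proves the first assertion.

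\textit{Step 5: Gaussian posterior.} If $p=\varphi$, then $U=\log w$. The function $U$ is locally Lipschitz and its gradient grows at most linearly. The Clark--Ocone formula~\cite{nualart} gives $U(B_1)=L+\int_0^1\zeta_s^\top dB_s$, where $\zeta_s=\E[\nabla U(B_1)\mid B_{s'},\,s'\le s]$. By It\^o's isometry, $\norm\zeta^2=v$.

For almost every $z$ and all $y$, we have $U(z+y)\le U(z)+\nabla U(z)^\top y+\frac{\rho-1}2|y|^2$. Take $z=B_1$ and $y=\int_0^1u_s\,ds$. Since $u$ is adapted, taking expectations yields
\[
0\le F_q(u)\le L+\langle\zeta,u\rangle_H+\tfrac\rho2\norm u^2 .
\]
The choice $u=-\zeta/\rho$ gives $v\le2\rho L$. The choice $u=u^\nu$, for which $\norm u^2=2K$, gives the remaining inequality by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

As in~\cite{cd}, we truncate the weights for the upper bound and use a sublevel set of $w$ for the lower bound.

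\begin{proof}
Let $\Lambda=R^2$ in case (a) and $\Lambda=L+\sqrt{2vt}+\rho t$ in case (b). By Lemma~\ref{lem:conc}, $\kl\nu p=t$ implies $\kl\nu q\le\Lambda$. Suppose that $n\ge\frac\delta2e^\Lambda$.

\textit{Step 1: The largest weights carry little posterior mass.} Choose $\tau\ge0$ and a set $S$ such that
\[
\{w>\tau\}\subseteq S\subseteq\{w\ge\tau\},\qquad q(S)=\frac\delta{2n}.
\]
Put $\eta=p(S)$. Then $\eta\ge\tau q(S)$, that is, $\tau/n\le2\eta/\delta$. We claim that
\[
\eta\le e^{-t}=(\eps\delta/6)^2 .
\]
Otherwise there is $S'\subset S$ with $p(S')=e^{-t}$. Since $p(S\setminus S')>0$, we have $q(S')<q(S)$. The measure $\nu=p(\cdot\mid S')$ then satisfies $\kl\nu p=t$ and
\[
\kl\nu q\ge-\log q(S')>\log(2n/\delta)\ge\Lambda,
\]
which is a contradiction.

\textit{Step 2: The remaining weights.} Let $g=(f-\Q(f))/\sqrt\kappa$, so that $\E_pg=0$ and $\E_pg^2\le1$. Let $\bar X$ and $\bar W$ be the sample means of $wg\mathbf 1_{S^c}$ and $w\mathbf 1_{S^c}$. Then
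\[
|\E\bar X|=|\E_p[g\mathbf 1_S]|\le\sqrt\eta,\qquad \E\bar W=1-\eta,\qquad \max(\Var\bar X,\Var\bar W)\le\frac\tau n\le\frac{2\eta}\delta .
\]
The probability that some particle falls in $S$ is at most $\delta/2$. If none does and the error is at least $\eps\sqrt\kappa$, then $|\bar X|\ge\eps\bar W$. This includes the case in which all weights vanish. It implies
\[
|\bar X-\E\bar X|+\eps|\bar W-\E\bar W|\ \ge\ \eps(1-\eta)-\sqrt\eta\ \ge\ \tfrac{29}{36}\eps .
\]
The left side has second moment at most $8\eta/\delta\le8\eps^2\delta/36$. By Markov's inequality, the last event has probability at most $\frac{288}{841}\delta<\delta/2$. This proves (a) and (b).

\textit{Step 3: Necessity.} Let $\tau=\exp\{(\sqrt L-r(s))_+^2-s\}$ and $S=\{w<\tau\}$. Lemma~\ref{lem:conc}(b) gives $p(S)\le e^{-s}$. Since $\E_qw=1$, we have $q(S^c)\le1/\tau$. A union bound over the $n\le\delta\tau$ particles proves (c).
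\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that a single particle of large weight can violate \eqref{eq:goal}.

\begin{lemma}\label{lem:shell}
Let $\delta\le2^{-8}$ and $\tau>0$. If $p(\tau\le w\le2\tau)\ge2^{13}\eps^2\delta^2=36\cdot2^{13}e^{-t}$, then $N\ge\tau/(2^9\eps^2\delta)$. Equivalently,
\[
\log(N/\delta)\ge\log\tau+t-\log(36\cdot2^9).
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor\tau/(2^9\eps^2\delta)\rfloor$. We may assume that $n\ge1$, and it suffices to show that \eqref{eq:goal} fails for this $n$. Note that $2^9\eps^2\delta\le\tau/n\le2^{10}\eps^2\delta$.

The set $\{\tau\le w\le2\tau\}$ has $q$-measure at least $2^{12}\eps^2\delta^2/\tau\ge4\delta/n$. Choose a subset $S$ with $q(S)=4\delta/n$. Take $f=\mathbf 1_S$ and $\kappa=\eta:=p(S)$. Then
\[
0<\eta\le8\delta\tau/n\le2^{13}\eps^2\delta^2\le1/8 .
\]
Let $E_i$ be the event that $z_i$ is the only particle in $S$ and that $\sum_{j\ne i}w(z_j)\le2n$. These events are disjoint. Independence, a union bound and Markov's inequality give $\PP(E_i)\ge\frac{4\delta}n(1-4\delta-\frac12)>\delta/n$. Their union therefore has probability greater than $\delta$. On it, $\Qh(f)\ge\tau/(\tau+2n)$.

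If $\tau\ge2n$, the error is at least $3/8\ge\eps\sqrt\eta$. If $\tau<2n$, the error is at least $\frac\tau{4n}-\frac{8\delta\tau}n\ge\frac\tau{8n}$, and $(\frac\tau{8n})^2\ge8\eps^2\delta\frac\tau n\ge\eps^2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Note that $R\ge\sqrt{\rho t}\ge3\sqrt\rho$. Replacing $\omega\in(0,1)$ by $0$ lowers $R$ by at most $2\sqrt\rho$, so we may assume that $\omega=0$ or $\omega\ge1$. Let $\bar\Phi$ be the standard Gaussian upper tail. We use the standard bounds
\begin{equation}\label{eq:mills}
\max\Big\{\varphi(y+1),\frac{\varphi(y)}{1+y}\Big\}\le\bar\Phi(y)\le\frac12e^{-y^2/2},\qquad y\ge0 .
\end{equation}

\textit{Step 1: Construction.} Set
\[
t'=t-\log(2^{23}R^2),\qquad m_0=\sqrt{2L}-4\sqrt\rho-\sqrt{2\log(6R)} .
\]
For $C$ large enough, the hypotheses give $t'\ge\log R$ and $m_0\ge0$. Let $y_0=\sqrt{2\omega}$ and $y_2=\sqrt{2(\omega+t')}$, and define $y_1$ by $\bar\Phi(y_1)+\bar\Phi(y_2)=e^{-\omega}$. Then $-y_1\le y_2$, and the set $E=(-\infty,-y_1]\cup[y_2,\infty)$ has standard Gaussian measure $e^{-\omega}$.

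Let $m=m_0+\sqrt\rho\,y_0$, write $z=m+\sqrt\rho\,\xi$, and take
\[
q=\Nor(0,1),\qquad p_0=\Nor(m,\rho),\qquad p=e^\omega p_0\mathbf 1\{\xi\in E\}.
\]
Assumptions (P) and (Q) hold with $\Sigma=\rho$, and $p=p_0$ if $\omega=0$. For $\xi\in E$,
\begin{equation}\label{eq:logw}
\log w=\omega-\tfrac12\xi^2-\tfrac12\log\rho+\tfrac12(m+\sqrt\rho\,\xi)^2 .
\end{equation}

\textit{Step 2: The divergence is at most $L$.} We claim that
\begin{equation}\label{eq:claim}
\omega-\tfrac12\xi^2\le\log(6R)\ \text{ on }E,\qquad \E_p(\xi+y_0)^2\le16 .
\end{equation}
Both statements are clear if $\omega=0$. Let $\omega\ge1$. Then $\frac12e^{-\omega}\le\bar\Phi(y_1)\le e^{-\omega}<\frac12$, so $y_1>0$. From \eqref{eq:mills} we obtain $y_0-2\le y_1\le y_0\le R$ and
\[
\omega-\tfrac12y_1^2\le\log\big(\sqrt{2\pi}(1+y_1)\big)\le\log(6R).
\]
Since $y_2\ge y_0$, the first statement follows.

For the second, split $E$ into three parts. We have $p(\xi<-y_0-s)\le e^\omega\bar\Phi(y_0+s)\le e^{-s^2/2}$ for $s\ge0$, so the part $\xi<-y_0$ contributes at most $2$. The part $-y_0\le\xi\le-y_1$ contributes at most $4$. Since $y_2\le\sqrt2R$, the part $\xi\ge y_2$ contributes at most
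\[
4e^\omega\int_{y_2}^\infty\xi^2\varphi(\xi)\,d\xi=4e^\omega\big(y_2\varphi(y_2)+\bar\Phi(y_2)\big)\le2(y_2+1)e^{-t'}\le5 .
\]
This proves \eqref{eq:claim}. As $z=m_0+\sqrt\rho(\xi+y_0)$, Eq.~\eqref{eq:logw} now gives
\[
\kl pq\le\log(6R)+\tfrac12(m_0+4\sqrt\rho)^2=\log(6R)+\Big(\sqrt L-\sqrt{\log(6R)}\Big)^2\le L .
\]

\textit{Step 3: A set of large weights.} We have $m+\sqrt\rho\,y_2\le\sqrt2R$. On $[y_2,y_2+1]$, the derivative of \eqref{eq:logw} in $\xi$ is $\sqrt\rho\,m+(\rho-1)\xi$, which lies in $[0,3R^2]$. Let $\tau$ be the value of $w$ at $\xi=y_2$, and let $h=1/(5R^2)$. Then $\tau\le w\le2\tau$ for $\xi\in[y_2,y_2+h]$. The posterior probability of this interval is at least
\[
e^\omega h\,\varphi(y_2+h)\ge\frac{e^{-t'}}{20R^2}\ge36\cdot2^{13}e^{-t}.
\]
By Lemma~\ref{lem:shell} and Eq.~\eqref{eq:logw},
\[
\log(N/\delta)\ge\tfrac12(m+\sqrt\rho\,y_2)^2+(t-t')-\tfrac12\log\rho-\log(36\cdot2^9)\ge\tfrac12(m+\sqrt\rho\,y_2)^2 .
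\]
Therefore
\[
\sqrt{\log(N/\delta)}\ge\sqrt L+\sqrt{\rho\omega}+\sqrt{\rho(\omega+t')}-\sqrt{8\rho}-\sqrt{\log(6R)} .
\]
The result follows from $\sqrt{\omega+t'}\ge\sqrt{\omega+t}-\sqrt{\log(2^{23}R^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Constants in this proof may depend on $p$ and $q$. Theorem~\ref{thm:main} gives $\log(N/\delta)\le\rho t+O(\sqrt t)$ as $t\to\infty$, so only the lower bound remains. If $\rho=1$, apply Lemma~\ref{lem:shell} with any fixed $\tau$ such that $p(\tau\le w\le2\tau)>0$.

If $\rho>1$, standardize $p$ and diagonalize $A$. Under $p$,
\[
\log w=\tfrac{\rho-1}2\xi^2+b\xi+Y,
\]
where $\xi$ is standard Gaussian, $Y$ is independent of $\xi$, and $b\ge0$ after a change of sign. Fix $y_*$ with $\PP(y_*\le Y\le y_*+\frac13)>0$, and let $y=\sqrt{2(t-\log t)}$. For a small constant $c>0$ and all large $t$, the function $\frac{\rho-1}2\xi^2+b\xi$ increases by at most $\frac13$ on $[y,y+c/y]$. The probability of this interval is at least a constant times $e^{-y^2/2}/y$, which is of order $\sqrt t\,e^{-t}$.

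Since $\frac23<\log2$, Lemma~\ref{lem:shell} applies for large $t$ with $\log\tau=\frac{\rho-1}2y^2+by+y_*$. It gives $\log(N/\delta)\ge\rho t-O(\log t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:t2}}

We extend Lemma~\ref{lem:tri} to densities that are not log-concave. To restore convexity, we condition on a noisy observation of $z$, a device from stochastic localization~\cite{eldan}. The observations for $\nu$ and $p$ are coupled by optimal transport.

\begin{lemma}\label{lem:w2}
Suppose that $p$ has a finite second moment, that $-\log p+\frac\mu2|z|^2$ is convex, and that \textup{(Q)} holds. Then $L<\infty$. If $K=\kl\nu p$ and $W=W_2(\nu,p)$ are finite, then
\[
\Big|\sqrt{\kl\nu q}-\sqrt L\Big|\le(1+\sqrt2)\,J,\qquad J:=\sqrt K+\sqrt{2(\rho+\mu)}\,W .
\]
\end{lemma}

\begin{proof}
Put $c=\rho+\mu$. The function $\log w-\frac c2|z|^2$ is concave, so $\log w$ is bounded above by a quadratic function. Both $p$ and $\nu$ have finite second moments. Hence $L$ and $\kl\nu q=K+\E_\nu\log w$ are finite, and $\log w$ is integrable under $p$ and $\nu$.

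\textit{Step 1: Conditioning.} Let $\lambda=\rho+2\mu$, and let $k$ be the density of $\Nor(0,I/\lambda)$. For a density $\pi$, write
\[
\bar\pi=\pi*k,\qquad \pi^y(z)=\pi(z)k(y-z)/\bar\pi(y).
\]
Since $\lambda-\mu=c$ and $\lambda+\rho=2c$, the functions $-\log p^y-\frac c2|z|^2$ and $\log q^y+c|z|^2$ are convex. After rescaling $z$, Lemma~\ref{lem:tri} applies to each pair $(p^y,q^y)$ with $2$ in place of $\rho$.

Let $(Z,Z')$ be an optimal coupling of $p$ and $\nu$, and let $\xi\sim k$ be independent of it. Put $Y=Z+\xi$ and $Y'=Z'+\xi$. Then $Y\sim\bar p$, $Y'\sim\bar\nu$, $\E|Y'-Y|^2=W^2$ and $\E[\nu^{Y'}]=\nu$. With $\bar L=\kl{\bar p}{\bar q}$, the chain rule gives
\begin{equation}\label{eq:chain}
L=\bar L+\E\,\kl{p^Y}{q^Y},\qquad \E\,\kl{\nu^{Y'}}{p^{Y'}}\le K .
\end{equation}

\textit{Step 2: Moving the observation.} Fix $y$ and $y'$. Let $\theta=\lambda(y'-y)$, let $m'$ be the mean of $p^{y'}$, and let $\psi(a)=\log\E_{p^{y'}}e^{a^\top(z-m')}$. Every exponential tilt of $p^{y'}$ is $c$-strongly log-concave, so its covariance is at most $I/c$~\cite{bl}. Hence $\psi(a)\le|a|^2/(2c)$ for all $a$. The entropy inequality
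\[
\E_{\nu^{y'}}\big[a^\top(z-m')\big]\le\kl{\nu^{y'}}{p^{y'}}+\psi(a),
\]
optimized over positive multiples $a$ of $\theta$, yields
\[
\E_{\nu^{y'}}\big[\theta^\top(z-m')\big]\le|\theta|\sqrt{2\kl{\nu^{y'}}{p^{y'}}/c}.
\]
Moreover, $\log(p^{y'}/p^y)=\theta^\top(z-m')+\psi(-\theta)$ on $\{p>0\}$. Combining these facts,
\[
\kl{\nu^{y'}}{p^y}\le\bigg(\sqrt{\kl{\nu^{y'}}{p^{y'}}}+\frac{|\theta|}{\sqrt{2c}}\bigg)^2 .
\]
Let $M=\E\,\kl{\nu^{Y'}}{p^Y}$. Minkowski's inequality, Eq.~\eqref{eq:chain} and $\lambda\le2c$ give $\sqrt M\le J$.

\textit{Step 3: Averaging the conditional inequalities.} By Step~1, almost surely
\[
\Big|\sqrt{\kl{\nu^{Y'}}{q^Y}}-\sqrt{\kl{p^Y}{q^Y}}\Big|\le\sqrt{2\kl{\nu^{Y'}}{p^Y}} .
\]
Let $T=\bar L+\E\,\kl{\nu^{Y'}}{q^Y}$. The triangle inequality in $\RR\oplus L^2(\PP)$ and Eq.~\eqref{eq:chain} give
\[
|\sqrt T-\sqrt L|\le\sqrt{2M}\le\sqrt2J .
\]
For every $y$, we have $\log w(z)=\log\frac{p^y(z)}{q^y(z)}+\log\frac{\bar p(y)}{\bar q(y)}$. Set $y=Y$, integrate against $\nu^{Y'}$ and take expectations. This gives $\E_\nu\log w=T-M$, so that $\kl\nu q=T+K-M$. Both $K$ and $M$ lie in $[0,J^2]$. Therefore
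\[
\Big|\sqrt{\kl\nu q}-\sqrt T\Big|\le\sqrt{|K-M|}\le J .
\]
Adding the two estimates completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:t2}]
The transport inequality, applied to $p_0$ conditioned on a ball of positive mass, shows that $p_0$ has a finite second moment. Apply Lemma~\ref{lem:w2} to the pair $(p_0,q)$. With $K_0=\kl\nu{p_0}$, we have $W\le\sqrt{2K_0}$. Since $\rho\ge1$,
\[
\Big|\sqrt{\kl\nu q}-\sqrt{\kl{p_0}q}\Big|\le(1+\sqrt2)\big(1+2\sqrt{\rho+\mu}\big)\sqrt{K_0}\le\sqrt{53(\rho+\mu)K_0}.
\]
This is the first assertion of Lemma~\ref{lem:tri} for $(p_0,q)$, with $53(\rho+\mu)$ in place of $\rho$. The proofs of Lemma~\ref{lem:conc}(a,b) and Theorem~\ref{thm:main}(a,c) use only that assertion and the bound $p\le e^\omega p_0$, so they apply unchanged.
\end{proof}

\section{Analytical derivations in the bivariate Gaussian setting}
\label{app:biv}

The three optimal proposals are given in~\cite[Appendix~D]{lopez}. Rescale the coordinates so that $\Sigma$ has unit diagonal and eigenvalues $1\pm c$. Each optimal proposal then has the posterior mean and precision matrix $sI$, where
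\[
s_{\mathrm{VAE}}=\frac1{1-c^2},\qquad s_{\mathrm{WW}}=1,\qquad s_\chi=\frac{3-\sqrt{1+8c^2}}{2(1-c^2)}=\frac4{3+\sqrt{1+8c^2}} .
\]
The largest eigenvalue of $A+I$ is $s(1+c)$, which exceeds one in all three cases. Eq.~\eqref{eq:biv} follows from Eq.~\eqref{eq:rho} and $s_\chi<1<s_{\mathrm{VAE}}$. The forward KL divergence is
\[
L=s-1-\log s-\tfrac12\log(1-c^2),
\]
and its unique minimizer is $s=s_{\mathrm{WW}}$. For $k$ independent blocks, the objectives $\kl qp$, $L$ and $\log\E_pw$ are sums over blocks, so each optimal proposal is the product of the optimal proposals for the blocks.

\end{document}
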